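# Facility Location with Arbitrary Service Installation Costs: Rounding up to the Integrality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

In facility location with service installation costs, every client must be assigned to an open facility at which its service is installed, and installing service $l$ at facility $i$ costs $f_i^l$. Shmoys, Swamy & Levi gave an LP-based 6-approximation when all services rank the facilities in the same order, and showed that the general problem is as hard as set cover. We study what their linear program achieves for an arbitrary installation cost matrix $M=(f_i^l)$.

Our main result is a single randomized polynomial-time algorithm that matches the integrality gap, up to an absolute constant, for every $M$. Its ratio on $n$ clients is $O(\Gamma)$. Here $\Gamma$ is the worst gap of a metric instance with at most $n$ clients whose installation costs arise from $M$ by deleting facilities and deleting or duplicating services. This follows from a general theorem: weighted set cover and non-metric facility location can always be rounded within a constant factor of the largest integrality gap of a sub-instance.

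We then show that $\Gamma=O(\alpha\log\log n)$ for unit demands. Here $\alpha$ is the hereditary gap of the weighted hitting set problem for the sets $\{i:f_i^l\le\tau\}$, which involves no metric. For every integer $d\ge1$ there are instances with $\alpha\le d$ and gap $\Omega(d\log\log n)$. In particular, we obtain an $O(\log\log n)$-approximation when $M$ has rank at most three.

## 1 Introduction

An instance of *facility location with service installation costs* has facilities $\mathcal F$, clients $\mathcal D$ and services $\mathcal S$. Opening facility $i$ costs $f_i$, and installing service $l$ there costs $f_i^l$. Client $j$ must be assigned to an open facility $i$ at which its service $g(j)$ is installed, at cost $c_{ij}$. All costs are nonnegative, and the $c_{ij}$ come from a metric in which points may coincide. The objective is the sum of the three kinds of cost. We write $n=|\mathcal D|$ and $M=(f_i^l)$. Clients have unit demand except in Section 6.

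Shmoys, Swamy & Levi [18] introduced the problem. They gave a 6-approximation under the assumption that one ordering of the facilities sorts the installation costs of all services, and they showed that unrestricted costs encode set cover. Much lies between these two cases. For example, if each product is stocked from its own supplier, then every product ranks the warehouses differently, yet the rankings are far from arbitrary. We ask which installation costs allow the linear program of [18] to be rounded well, and whether each such class needs an algorithm of its own.

**Applications and Related Work.** The problem models inventory placement and data caching [18]. Ravi & Sinha [17] gave an $O(\log|\mathcal S|)$-approximation for a more general multicommodity model. Svitkina & Tardos [20] obtained a constant factor for hierarchical costs that are the same at all facilities. Abbasi et al. [1] obtained $O(\log\log n)$ when all facilities share a submodular cost function, possibly with a location-dependent multiplier or a location-dependent opening cost. Elmachtoub, Natura & Neuwohner [8] showed that this ratio is optimal in the value-oracle model. None of these sublogarithmic guarantees allows the services to rank the locations differently.

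With all distances zero, the problem contains weighted hitting set. For that problem, quasi-uniform sampling [21, 6] beats the logarithmic ratio on set systems of low shallow-cell complexity. Rounding schemes that attain an unknown integrality gap exist for constraint satisfaction problems of bounded arity [16, 10]. Bansal [3] made hereditary discrepancy algorithmic up to a logarithmic factor. For general optimization problems, a bound on the gap need not come with an efficient rounding algorithm [9]. We know of no earlier result of this kind for set cover with unbounded frequencies.

**Our Results.** Let $\Gamma_n(M)$ be the worst integrality gap over instances with at most $n$ clients whose installation costs arise from $M$ by deleting facilities and deleting or duplicating services. The opening costs and the metric are arbitrary. Our main result is a randomized polynomial-time algorithm with expected ratio $O(\Gamma_n(M))$ on every instance (Theorem 4.2). It is given neither $\Gamma_n(M)$ nor any description of the structure of $M$. Thus, on any class of matrices closed under these operations, a constant integrality gap implies a constant-factor algorithm, and it is always the same algorithm.

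The underlying theorem needs no metric and no services. For every instance of non-metric facility location, and so of weighted set cover, we find a solution of expected cost $O(\gamma)$ times the LP value. Here $\gamma$ is the largest gap of an instance obtained by deleting facilities and clients (Theorem 4.1).

Next we estimate $\Gamma_n(M)$. Let $\alpha(M)$ be the hereditary gap of weighted hitting set for the *threshold sets* $\{i:f_i^l\le\tau\}$. Under the assumption of [18] these sets form a chain, and $\alpha(M)=1$. We prove that
$$\Gamma_n(M)=O(\alpha(M)\log\log n)$$
for every $M$ (Theorem 5.2). If only the rankings induced by $M$ are prescribed, and $n\ge|\mathcal S|$, then the worst gap is at least $\alpha(M)$. So the rankings determine the worst gap to within a factor $O(\log\log n)$. This factor cannot be removed, even when $\alpha(M)=1$ (Theorem 5.3).

As consequences we get $O(\log\log n)$-approximations for matrices of rank at most three, for costs that fall and then rise along a common ordering, and for costs that grow with the planar distance to a supplier (Corollary 5.1). Our constants are large, and we do not improve the factor 6 in the ordered case. Our lower bounds concern the linear program and are not hardness results.

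**Our Techniques.** The algorithm is iterated randomized rounding, in the spirit of [5]. It samples facilities at $O(\gamma)$ times their fractional values, removes the clients that are served well, and solves the LP again. We must show that the LP value halves, knowing only that good integral solutions exist.

To do so, we apply the gap bound to an auxiliary sample $Z$. It yields a cheap subset $N\subseteq Z$ that serves every client with many nearby facilities in $Z$. We then build a second sample $W\supseteq N$ that reveals little about $Z$. If the clients served badly by $W$ had a large LP value, many of them would have many nearby facilities in $Z$. But those clients are served by $N$, and hence by $W$.

For equal costs, $W$ can be obtained by resampling $Z$ given $N$. This idea is familiar from sample compression [13] and from the proof of the spread lemma in [14]. It breaks down for general costs, because the many cheap elements of $N$ can encode everything about the expensive part of $Z$. Our main new tool is a coupling that resamples one cost scale at a time. The information it leaks may double at each scale, but the costs fall by a factor of four.

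Combined with multiplicative reweighting, as in [4], the coupling shows that a union of $k$ set systems of hereditary gap $\alpha$ has gap $O(\alpha\log k)$. A metric can be reduced to $O(\log^2n)$ such systems by low-diameter decompositions [2, 12]. We pay for the resulting distortion with $O(\log\log n)$ rounds of sampling, an idea taken from [1].

## 2 A Linear Program

We use the relaxation of [18]:
$$
\begin{aligned}
\min\quad&\sum_i f_iy_i+\sum_{i,l}f_i^ly_i^l+\sum_{i,j}c_{ij}x_{ij}&&\text{(P)}\\
\text{s.t.}\quad&\sum_i x_{ij}=1&&\forall j\\
&0\le x_{ij}\le y_i,\qquad x_{ij}\le y_i^{g(j)},\qquad y_i^l\ge0&&\forall i,j,l.
\end{aligned}
$$
Let $LP$ be its value and $OPT$ the integral optimum. An instance has *type $M$* if its installation costs arise from $M$ by deleting facilities and deleting or duplicating services. Formally, $\Gamma_n(M)$ is the least $\Gamma\ge1$ such that $OPT\le\Gamma\cdot LP$ for all instances of type $M$ with at most $n$ clients.

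For vectors $w,y$ and a set $S$, we write $w(S)=\sum_{i\in S}w_i$ and $w\cdot y=\sum_iw_iy_i$. A *$p$-sample* contains each element $i$ independently with probability $p_i$. Logarithms written $\log$ are binary.

For a set system $\mathcal H$ on a finite ground set, $\alpha(\mathcal H)$ is the least $\alpha\ge1$ with the following property:

> For all $w,y\ge0$ there is a subset $N$ of the support of $y$ that has $w(N)\le\alpha\,w\cdot y$ and meets every $S\in\mathcal H$ with $y(S)\ge1$.

Equivalently, $\alpha(\mathcal H)$ is the worst gap of the hitting set LP over all weights and all subsystems. Restricting the ground set does not increase it. We let $\alpha(M)$ be its value for the threshold sets $\{i:f_i^l\le\tau\}$, taken over all $l$ and $\tau$.

**Clustering.** We begin with a standard filtering and clustering step [11, 19, 18]. Fix an optimal solution of (P), with opening, installation and assignment costs $O^*,I^*,C^*$. Define
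$$C_j=\sum_ic_{ij}x_{ij},\qquad B_j=\{i:c_{ij}\le2C_j\},\qquad I_j=\sum_{i\in B_j}f_i^{g(j)}x_{ij}.$$
By Markov's inequality, $\sum_{i\in B_j}x_{ij}\ge1/2$.

For each service, scan its clients in increasing order of $C_j$. If $B_j$ meets the ball of an earlier *center* of that service, attach $j$ to one such center. Otherwise make $j$ a center, attached to itself. Let $m_j$ be the number of clients attached to center $j$.

**Lemma 2.1.** *Summing over centers, $\sum_jm_jC_j\le C^*$ and $\sum_jI_j\le I^*$. If each center $j$ is given a facility $i(j)$ in a set $F'$, then there is a solution of cost at most*
$$\sum_{i\in F'}f_i+\sum_j\Big(m_jc_{i(j)j}+f_{i(j)}^{g(j)}\Big)+4C^*.$$

*Proof.* A client $k$ attached to $j$ has $C_k\ge C_j$, which gives the first bound. Centers of the same service have disjoint balls and $x_{ij}\le y_i^{g(j)}$, which gives the second. Finally, install $g(j)$ at $i(j)$ and send all clients attached to $j$ there. Each such client $k$ is within $2C_j+2C_k\le4C_k$ of $j$. ∎

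## 3 A Coupling Lemma

Let $X=\{1,\dots,|X|\}$ have weights $w_1\ge w_2\ge\dots\ge0$, and let $p\in[0,1]^X$. The next lemma says that a cheap subset of one sample can be placed inside a second sample, from whose viewpoint the first still looks fresh.

**Lemma 3.1.** *Let $N(Z)\subseteq Z$ be specified for every $Z\subseteq X$. There is a joint distribution of two $p$-samples $Z$ and $W$ such that $N(Z)\subseteq W$ always, and the following holds. If each $\varphi_i\in[0,w_i]$ is a function of $W$ and $Z\cap\{1,\dots,i-1\}$, then*
$$\mathrm E\sum_i\varphi_ip_i\;\le\;4\,\mathrm E\sum_{i\in Z}\varphi_i+600\,\mathrm E\,w(N(Z))+\frac{w\cdot p}{64}.\tag{3.1}$$

*Proof.* We may assume $w_1>0$. Put $u_b=4^{1-b}w_1$, and split the elements of positive weight into blocks
$$X_b=\{i:u_b/4<w_i\le u_b\},\qquad b=1,\dots,\beta.$$
Some blocks may be empty. The elements of weight zero form one further block, on which we set $W=Z$. Subscripts denote restrictions to blocks, and $Z_{-b}$ is the part of $Z$ outside $X_b$.

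*The coupling.* Draw $Z$ and put $N=N(Z)$. For $b=1,\dots,\beta$ in turn, let
$$Y_b=(Z_{-b},N_{<b},W_{<b}).$$
Using fresh randomness, draw $W_b$ from the conditional distribution of $Z_b$ given $(Y_b,N_b)$. Call the resulting joint distribution $P$. Since $N_b\subseteq Z_b$ always, we have $N_b\subseteq W_b$ always.

Let $V^b=(W_{\le b},Z_{>b})$, so that $V^0=Z$ and $V^\beta=W$. The pairs $(Y_b,W_b)$ and $(Y_b,Z_b)$ have the same distribution. Hence so do $(Z_{<b},V^b)$ and $(Z_{<b},V^{b-1})$. Applying this at successive blocks shows that $W$ is a $p$-sample, and that
$$(Z_{\le b},W)\ \text{ and }\ (Z_{\le b},V^b)\ \text{ have the same distribution.}\tag{3.2}$$

*Comparison with a product distribution.* Set $\rho=2^{-13}$, and define a second distribution $Q$ on triples $(Z,N,W)$ as follows. The set $Z$ is a $p$-sample. The set $N$ keeps each element of $Z$ independently with probability $\rho$. The set $W$ is a conditionally independent copy of $Z$ given $N$. Under $Q$, different elements behave independently.

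Let $\Delta_b$ be the relative entropy, in natural logarithms, of $P$ with respect to $Q$ on the variables $(Z,N_{\le b},W_{\le b})$. Then $\Delta_0=0$, and $\Delta_{b-1}$ is the relative entropy on $(Y_b,Z_b)$. We add $N_b$ and then $W_b$, using the chain rule.

Under $P$, the set $N_b$ is determined by $Z$. Adding it therefore increases the relative entropy by
$$h_b=\mathrm E_P\Big[|N_b|\ln\tfrac1\rho+|Z_b\setminus N_b|\ln\tfrac1{1-\rho}\Big]\le\ln\tfrac1\rho\;\mathrm E_P|N_b|+2\rho\,p(X_b).$$

Under each of $P$ and $Q$, the conditional distribution of $W_b$ given $(Y_b,Z_b,N_b)$ equals that of $Z_b$ given $(Y_b,N_b)$. So adding $W_b$ increases the relative entropy by the conditional relative entropy of $Z_b$ given $(Y_b,N_b)$. By the chain rule, this is at most the relative entropy on $(Y_b,N_b,Z_b)$, which is $\Delta_{b-1}+h_b$. Thus
$$\Delta_b\le2(\Delta_{b-1}+h_b).$$

Multiply by $u_b=u_{b-1}/4$ and sum to get $\sum_bu_b\Delta_b\le\frac12\sum_bu_b\Delta_b+2\sum_bu_bh_b$. Since $u_b\le4w_i$ for $i\in X_b$,
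$$\sum_bu_b\Delta_b\le4\sum_bu_bh_b\le16\ln\tfrac1\rho\;\mathrm E_P\,w(N)+32\rho\,w\cdot p.\tag{3.3}$$

*The inequality.* Define
$$G_b(Z_{\le b},W)=\sum_{i\in X_b}\frac{\varphi_i}{u_b}\Big(\frac{p_i}4-\mathbf 1[i\in Z]\Big).$$
Consider $G_b(Z_{\le b},V^b)$ under $Q$, conditioned on $(Y_b,N_b,W_b)$. This fixes $V^b$ and $Z_{<b}$. The elements of $X_b$ belong to $Z$ independently. The probability $\pi_i$ for element $i$ is $1$ if $i\in N_b$, and $p_i(1-\rho)/(1-\rho p_i)$ otherwise. In both cases $\pi_i\ge p_i/2$.

Reveal these elements in order. When $i$ is reached, $s=\varphi_i/u_b\in[0,1]$ is already determined, and
$$\mathrm E\,e^{-s\mathbf 1[i\in Z]}=1-\pi_i(1-e^{-s})\le e^{-\pi_i(1-1/e)s}\le e^{-sp_i/4}.$$
Hence $\mathrm E_Q\exp G_b(Z_{\le b},V^b)\le1$.

The Donsker–Varadhan inequality states that $\mathrm E_PG\le\mathrm{KL}(P\|Q)+\ln\mathrm E_Qe^G$ for any function $G$. Apply it on the variables $(Z,N_{\le b},W_{\le b})$. Together with (3.2), it gives
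$$\mathrm E_PG_b(Z_{\le b},W)=\mathrm E_PG_b(Z_{\le b},V^b)\le\Delta_b.$$
Multiply by $4u_b$, sum over $b$, and use (3.3). As $64\ln(1/\rho)<600$ and $128\rho=1/64$, we obtain (3.1). ∎

## 4 An LP-Rounding Algorithm

We first consider non-metric facility location. There are opening costs $f_i$, a client set $J$, and arbitrary assignment costs $a_{ij}\in[0,\infty]$. The relaxation minimizes $\sum_if_iy_i+\sum_{i,j}a_{ij}x_{ij}$ subject to $\sum_ix_{ij}=1$ and $0\le x_{ij}\le y_i$. Weighted set cover is the case $a_{ij}\in\{0,\infty\}$.

The *hereditary gap* $\gamma\ge1$ is the largest integrality gap of a feasible instance obtained by deleting facilities and clients. For each client $j$, the quantity $\min_i(f_i+a_{ij})$ is at most the LP value. Serving the clients separately therefore shows that $\gamma\le|J|$.

The algorithm has a parameter $t\ge2^{20}$, a power of two. One round consists of the following steps.

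**R1.** Compute an optimal fractional solution $(x,y)$ for the remaining clients, and let $L$ be its value. Put $A_j=\sum_ia_{ij}x_{ij}$ and $S_j=\{i:a_{ij}\le2A_j\}$. Then $y(S_j)\ge1/2$.

**R2.** Open a $p$-sample $W$, where $p_i=\min(1,ty_i)$. Let $d_j(W)=\min_{i\in W}a_{ij}$, and let $J_W$ be the set of remaining clients with $S_j\cap W=\emptyset$.

**R3.** Solve the linear program
$$\Psi(W)=\min\Big\{\sum_if_i\bar y_i+\sum_{j\in J_W}\frac{d_j(W)}t\,z_j\;:\;\bar y(S_j)+z_j\ge1\ \ \forall j\in J_W,\ \ \bar y,z\ge0\Big\},$$
where $z_j$ is fixed to zero if $d_j(W)=\infty$.

**R4.** Keep the clients $j\in J_W$ with $z_j<1/2$ for the next round. Assign every other remaining client to its cheapest facility in $W$.

After $\lceil\log|J|\rceil$ rounds, serve each client still remaining at a facility minimizing $f_i+a_{ij}$. We run this procedure for every power of two $t$ between $2^{20}$ and $2^{21}|J|$, and return the cheapest solution.

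### 4.1 Analysis

Fix a round and condition on the earlier rounds.

**Lemma 4.1.** *If $t\ge2^{20}\gamma$, then $\mathrm E\,\Psi(W)\le L/8$.*

*Proof.* Put $\theta=t/32$. Given a set $Z$ of facilities, call a remaining client $j$ *heavy* if $|S_j\cap Z|\ge\theta$, and *light* otherwise.

Consider the sub-instance formed by $Z$ and the heavy clients. Open every facility to extent $1/\theta$, and spread each client over $\theta$ facilities of $S_j\cap Z$. This fractional solution costs at most $f(Z)/\theta+2\sum_jA_j$. Hence some $N(Z)\subseteq Z$ satisfies
$$f(N(Z))+\sum_{j\text{ heavy}}d_j(N(Z))\le\gamma\Big(\frac{f(Z)}\theta+2\sum_jA_j\Big).$$
If $Z$ is a $p$-sample, then $\mathrm Ef(Z)\le t\,f\cdot y$, and so
$$\mathrm E\Big[f(N(Z))+\sum_{j\text{ heavy}}d_j(N(Z))\Big]\le32\gamma L.\tag{4.1}$$
Number the facilities by decreasing opening cost, and couple $Z$ and $W$ by Lemma 3.1 with $w=f$.

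By LP duality, there are numbers $q_j\ge0$ for $j\in J_W$, depending only on $W$, such that
$$\sum_jq_j=\Psi(W),\qquad\sum_{j:\,i\in S_j}q_j\le f_i,\qquad q_j\le d_j(W)/t.$$
Since $N(Z)\subseteq W$, we have $d_j(W)\le d_j(N(Z))$. By (4.1), the heavy clients contribute at most $32\gamma L/t$ to $\mathrm E\sum_jq_j$.

Define
$$\varphi_i=\sum_{j\in J_W:\,i\in S_j}q_j\,\mathbf 1\big[\,|S_j\cap Z\cap\{1,\dots,i-1\}|<\theta\,\big].$$
These functions satisfy the hypotheses of Lemma 3.1. Each client is counted for at most $\theta$ elements of $Z$, so $\sum_{i\in Z}\varphi_i\le\theta\Psi(W)$.

If $j\in J_W$, then no $i\in S_j$ has $p_i=1$, and hence $p(S_j)=t\,y(S_j)\ge t/2$. If $j$ is also light, its indicator equals $1$ for every $i$. Therefore
$$\sum_i\varphi_ip_i\ge\frac t2\sum_{j\in J_W\text{ light}}q_j.$$
Substituting into (3.1), and using (4.1) and $f\cdot p\le tL$, gives
$$\frac t2\,\mathrm E\Psi(W)-16\gamma L\le\frac t8\,\mathrm E\Psi(W)+19200\,\gamma L+\frac{tL}{64}.$$
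Thus $\mathrm E\Psi(W)\le\frac83\big(19216\cdot2^{-20}+\frac1{64}\big)L\le L/8$. ∎

**Lemma 4.2.** *If $t\ge2^{20}\gamma$, then the expected cost of the round is at most $2tL$, and the expected LP value for the clients kept is at most $L/2$.*

*Proof.* Opening $W$ costs at most $tL$ in expectation. The clients outside $J_W$ cost at most $2\sum_jA_j\le2L$. Those with $z_j\ge1/2$ cost at most $2t\Psi(W)$. By Lemma 4.1, the expected total is at most $tL+2L+tL/4\le2tL$.

Every client kept has $2\bar y(S_j)\ge1$. So the new LP value is at most $2\Psi(W)+2\sum_{j\in J_W}A_j$. Since $\Pr[j\in J_W]\le e^{-t/2}$, its expectation is at most $L/4+2e^{-t/2}L\le L/2$. ∎

**Theorem 4.1.** *There is a randomized polynomial-time algorithm that, on any feasible instance of non-metric facility location or weighted set cover with hereditary gap $\gamma$, returns a solution of expected cost $O(\gamma)$ times the LP value. The algorithm need not know $\gamma$.*

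*Proof.* Consider the run with $2^{20}\gamma\le t<2^{21}\gamma$, and let $L_0$ be the initial LP value. By Lemma 4.2, the rounds cost at most $4tL_0$ in expectation. The final LP value has expectation at most $L_0/|J|$, and each client left at the end costs at most that value. The expected total is at most $(4t+1)L_0$. ∎

### 4.2 Service installation costs

Given an instance with service installation costs, cluster it as in Section 2. Form the non-metric instance whose clients are the centers, with the same opening costs and with
$$a_{ij}=m_jc_{ij}+f_i^{g(j)}.$$
Solve it by Theorem 4.1, and convert the result by Lemma 2.1.

**Lemma 4.3.** *The non-metric instance has LP value at most $2\cdot LP$ and hereditary gap at most $\Gamma_n(M)$.*

*Proof.* Double $y$. For each center $j$, restrict $x_{ij}$ to $B_j$ and rescale it to sum to one. By Lemma 2.1, the cost is at most $2O^*+2\sum_j(m_jC_j+I_j)\le2\cdot LP$.

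Now take a sub-instance with facilities $F'$ and centers $J'$. Build an instance of type $M$ on $F'$ as follows. For each $j\in J'$, create a separate copy of the service $g(j)$, and let $m_j$ clients at the location of $j$ request it. There are at most $n$ clients in all.

A fractional solution of the sub-instance gives a solution of (P) of the same cost, by installing the copy for $j$ at $i$ to extent $x_{ij}$. Conversely, take an integral solution of the new instance, and send all $m_j$ clients of each group to the nearest facility that the group uses. This gives an integral solution of the sub-instance of no greater cost. So the gap of the sub-instance is at most $\Gamma_n(M)$. ∎

**Theorem 4.2.** *On every instance with $n$ clients and installation cost matrix $M$, the algorithm runs in polynomial time and returns a solution of expected cost $O(\Gamma_n(M))\cdot LP$.*

*Proof.* Combine Lemma 4.3, Theorem 4.1 and Lemma 2.1. ∎

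## 5 The Integrality Gap

We now bound $\Gamma_n(M)$. The arguments in this section need not be efficient, since Theorem 4.2 turns the bound into an algorithm.

### 5.1 Unions of set systems

The sets missed by a sample lie mostly inside one cheap set.

**Lemma 5.1.** *Let $\alpha(\mathcal H)\le\alpha$, let $w\ge0$, and let $W$ be a $p$-sample. There is a set $K=K(W)$ with $\mathrm E\sum_{i\in K}w_ip_i\le w\cdot p/16$ such that every $S\in\mathcal H$ disjoint from $W$ satisfies $p(S\setminus K)<2^{19}\alpha$.*

*Proof.* Put $\theta=2^{16}\alpha$. Apply the definition of $\alpha(\mathcal H)$ to the vector $\mathbf 1_Z/\theta$. It gives $N(Z)\subseteq Z$ with $w(N(Z))\le2^{-16}w(Z)$ that meets every $S$ with $|S\cap Z|\ge\theta$. Couple $Z$ and $W$ by Lemma 3.1, and let
$$K=\{i:\Pr[i\in Z\mid W]<p_i/8\}.$$
Take $\varphi_i=w_i\mathbf 1[i\in K]$. Then $\mathrm E\sum_{i\in Z}\varphi_i\le\frac18\mathrm E\sum_i\varphi_ip_i$, and (3.1) gives
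$$\mathrm E\sum_{i\in K}w_ip_i\le2\Big(600\cdot2^{-16}+\frac1{64}\Big)w\cdot p\le\frac{w\cdot p}{16}.$$

If $S$ is disjoint from $W$, it is disjoint from $N(Z)$ for every $Z$ coupled with $W$. Hence $p(S\setminus K)/8\le\mathrm E\big[\,|S\cap Z|\;\big|\;W\big]<\theta$. ∎

Repeated sampling makes the remaining problem exponentially cheap. It matters here that every round samples from the same vector $y$.

**Lemma 5.2.** *Let $\alpha(\mathcal H)\le\alpha$ and $w,y\ge0$. Put $t=2^{20}\alpha$ and $p_i=\min(1,ty_i)$, and draw $R\ge1$ independent $p$-samples. There is a random vector $y'\ge0$, supported within the support of $y$, such that*
$$\mathrm E\,w\cdot y'\le3e^{-R/6}\,w\cdot y,$$
*and $y'(S)\ge1$ for every $S\in\mathcal H$ that has $y(S)\ge1$ and is missed by all the samples.*

*Proof.* Keep a counter $\kappa_i$ for each element, initially zero. In round $s$, apply Lemma 5.1 with weights $w_i4^{\kappa_i}$ to obtain a set $K_s$, and increment the counters of its elements. Each round multiplies $\sum_iw_ip_i4^{\kappa_i}$ by at most $19/16$ in conditional expectation. So the final set $K^*=\{i:\kappa_i>R/4\}$ satisfies
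$$\mathrm E\sum_{i\in K^*}w_ip_i\le\Big(\frac{19}{16\sqrt2}\Big)^Rw\cdot p\le e^{-R/6}\,t\,w\cdot y.$$
Put $y'_i=3p_i/t$ on $K^*$, and $y_i'=0$ elsewhere.

Suppose that $y(S)\ge1$ and that $S$ is missed in every round. Then $p_i=ty_i$ throughout $S$, and so $y(S\setminus K_s)<1/2$ for each $s$. Summing over $s$ gives $\sum_{i\in S}y_i(R-\kappa_i)<R/2$. Hence $y(S\setminus K^*)<2/3$, and $y'(S)=3y(S\cap K^*)>1$. ∎

**Theorem 5.1.** *If $\mathcal H_1,\dots,\mathcal H_k$, $k\ge2$, are set systems on a common ground set, each with $\alpha(\mathcal H_s)\le\alpha$, then $\alpha(\mathcal H_1\cup\dots\cup\mathcal H_k)=O(\alpha\log k)$.*

*Proof.* Given $w$ and $y$, draw $R=\lceil6\ln k\rceil$ samples as in Lemma 5.2, shared by all the systems. Their expected weight is at most $Rt\,w\cdot y$. For each system, round its vector $y'$ at expected weight at most $3\alpha\,w\cdot y/k$. The samples and these $k$ sets together meet every set $S$ with $y(S)\ge1$. Some outcome has weight at most the expectation. ∎

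### 5.2 Adding the metric

We use the following standard decomposition [2, 12].

**Lemma 5.3.** *A graph with at most $n$ vertices can be colored with at most $1+\log n$ colors so that any two vertices in one monochromatic component are at distance at most $2\log n$ in the graph.*

*Proof.* To form one color class, work in the graph of uncolored vertices. Grow a ball around any vertex until the next layer is smaller than the ball. This happens at radius at most $\log n$. Color the ball, set the next layer aside, and repeat in what is left. Different balls are nonadjacent, and more than half of the uncolored vertices receive the color. ∎

Call $M'$ a *regrading* of $M$ if it is obtained by applying a nonnegative nondecreasing function to the costs of each service. The function may depend on the service. Every nonempty threshold set of $M'$ is a threshold set of $M$, so $\alpha(M')\le\alpha(M)$.

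**Theorem 5.2.** *For every $M$ and $n\ge4$, we have $\Gamma_n(M)=O(\alpha(M)\log\log n)$. If $n\ge|\mathcal S|$, then the supremum of $\Gamma_n(M')$ over regradings $M'$ of $M$ is at least $\alpha(M)$.*

*Proof.* Put $\alpha=\alpha(M)$, and take an instance of type $M$ with at most $n$ clients. If $LP=0$, serving the clients separately gives $OPT=0$. So assume $LP>0$, and cluster as in Section 2.

For each center $j$, let $T_j=\{i:f_i^{g(j)}\le4I_j\}$. By Markov's inequality, $y(B_j\cap T_j)\ge1/4$. Let $r_j$ be the least number of the form $2^sLP/n$, with $s\ge0$ an integer, that is at least $2C_j$. Since $C_j\le LP$, these radii take $O(\log n)$ values. Also $r_j\le4C_j+LP/n$, so $\sum_jm_jr_j\le5\cdot LP$.

For each radius $r$, form a graph on the centers with $r_j=r$, joining two centers when their balls $B_j$ intersect. Adjacent centers are within distance $2r$. Color this graph by Lemma 5.3. For a monochromatic component $A$, put $U_A=\bigcup_{j\in A}B_j$. Every facility in $U_A$ is within $(4\log n+1)r$ of every center in $A$. Components with the same radius and color have disjoint sets $U_A$.

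Associate with each $j\in A$ the set $U_A\cap T_j$. For a fixed radius and color, these sets form a disjoint union of restrictions of the system of threshold sets. Rounding separately in each $U_A$ shows that this system has hereditary gap at most $\alpha$. There are $O(\log^2n)$ such systems, and $4y$ gives mass at least one to every set in them. By Theorem 5.1, some set of facilities of opening cost $O(\alpha\log\log n)\,O^*$ meets them all. Open these facilities.

In addition, open a $p$-sample with $p_i=\min(1,4y_i\ln\log n)$, at expected cost $O(\log\log n)\,O^*$. It misses $B_j\cap T_j$ with probability at most $1/\log n$. Give each center $j$ the nearest open facility in $T_j$. The expected distance is at most
$$r_j+\frac{(4\log n+1)\,r_j}{\log n}\le6r_j,$$
and the installation cost is at most $4I_j$. By Lemma 2.1, the expected total cost is at most $O(\alpha\log\log n)\,O^*+4I^*+30\cdot LP+4C^*$. This proves the upper bound.

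For the lower bound, we may assume $\alpha>1$. Take $1\le\alpha'<\alpha$, and let $w,y$ witness that the defining property of $\alpha(M)$ fails for $\alpha'$. Keep the facilities in the support of $y$, with opening costs $w$, and make all distances zero. For each service that has a threshold set of $y$-mass at least one, take the smallest such set. Regrade the service to cost zero on that set and more than $\alpha'\,w\cdot y$ outside it, and create one client requesting it. Then $LP\le w\cdot y$, while $OPT>\alpha'\,w\cdot y$. ∎

**Corollary 5.1.** *The algorithm of Section 4.2 is an $O(\log\log n)$-approximation, for arbitrary opening costs and an arbitrary metric, in each of the following cases.*

1. *There is an ordering of the facilities along which the cost of every service is first nonincreasing and then nondecreasing.*
2. *The matrix $M$ has rank at most three.*
3. *Facilities and services are associated with points in the plane, and for each $l$ the cost $f_i^l$ is a nondecreasing function of the Euclidean distance between the points of $i$ and $l$.*

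*Proof.* In the first case the threshold sets are intervals, and $\alpha(M)=1$ by total unimodularity. In the second they are cut out of a point set in $\mathbb R^3$ by halfspaces. In the third they are cut out by disks, which lift to halfspaces in $\mathbb R^3$. Weighted hitting set for halfspaces in $\mathbb R^3$ has constant integrality gap [6], so $\alpha(M)=O(1)$. Apply Theorems 5.2 and 4.2. ∎

### 5.3 A matching lower bound

We use the following result of Pach & Tardos [15, Lemma 3.1 in the arXiv version], which builds on [7]. A *dyadic interval of depth $s$* has the form $[b2^{-s},(b+1)2^{-s})$, with $b$ an integer.

**Fact 5.1.** *Let $X$ consist of $m$ independent uniform points in the unit square, and let $r=\lceil(\log\log m)/5\rceil$. Call a rectangle $I\times[v,v']$ full if $I$ is dyadic and the rectangle contains at least $r$ points of $X$. With probability tending to one, no subset of $X$ of size at most $m/2$ meets every full rectangle.*

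**Theorem 5.3.** *For every integer $d\ge1$ there are instances with arbitrarily many clients $n$, with $\alpha(M)\le d$, and with $OPT/LP=\Omega(d\log\log n)$. The implied constant is absolute.*

*Proof.* Take $m\ge2^d$ large and put $h=\lceil3\log m\rceil$. Fix a set $X$ satisfying Fact 5.1 whose horizontal coordinates have distinct binary prefixes of length $h$. A random set has this additional property with probability at least $1-1/m$. As $r\ge2$, the base $I$ of every full rectangle has depth less than $h$. There are fewer than $2^h$ such intervals.

The facilities are the points of $k=2d\cdot2^h$ copies of $X$, each with opening cost one. Let $F=km$ be their number. A *request* consists of a dyadic interval $I$, a choice of $d$ distinct copies, and a full rectangle with base $I$ in each chosen copy. We take the vertical endpoints among the coordinates of $X$. The number of requests is then $Q\le2^h(km^2)^d$.

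Each request has its own service. It costs zero at the facilities of the chosen copies whose vertical coordinate lies in the range of that copy's rectangle. It costs $F$ everywhere else. Order the facilities by copy and then by vertical coordinate. Every threshold set is a union of at most $d$ intervals, so if it has mass at least one, then one of its intervals has mass at least $1/d$. Hence $\alpha(M)\le d$.

Put $\Lambda=FQ$. The metric space is $\{0,1\}^h$, where distinct strings with longest common prefix of length $q$ are at distance $\Lambda^{-q-1}$. Each facility is located at the first $h$ digits of its horizontal coordinate. For a request whose base $I$ has depth $s$, place $F\Lambda^s$ clients requesting its service at a string extending the prefix that defines $I$. Facilities with horizontal coordinate in $I$ are within $\Lambda^{-s-1}$ of these clients. All other facilities are at distance at least $\Lambda^{-s}$.

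Open every facility, and install every zero-cost service, to extent $1/(dr)$. Each client can then be spread over the facilities in the rectangles of its request. Thus
$$LP\le\frac F{dr}+\frac{QF}\Lambda\le\frac{2F}{dr}.$$

Suppose an integral solution costs less than $F/4$. It must open a facility in some rectangle of every request. Otherwise it pays at least $F$, either for an installation or for assigning that request's clients. More than $k/2=d2^h$ copies contain at most $m/2$ open facilities. By Fact 5.1, each of these copies has a full rectangle with no open facility. Some $d$ of these rectangles share a base and so form a request, a contradiction. Hence $OPT/LP\ge dr/8$.

Finally, $F\le n\le QF\Lambda^h$, so $\log n=O(d\log^2m)=O(\log^3m)$. Therefore $r=\Omega(\log\log n)$. ∎

## 6 Extensions

**Arbitrary Demands.** Suppose that each client has a positive demand that multiplies its assignment cost. Let $m_j$ be the total demand attached to center $j$, and in Lemma 4.3 use a single client of demand $m_j$. Theorem 4.2 then holds in polynomial time, with $\Gamma_n(M)$ defined over instances with demands. For integer demands, the upper bound of Theorem 5.2 holds with $n$ equal to the total demand, by splitting the clients into unit demands.

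**Open Questions.** Theorem 4.2 reduces the design of a constant-factor LP-based algorithm to the proof of a constant gap. A bounded value of $\alpha$ does not suffice for a constant gap, by Theorem 5.3. We do not have a combinatorial description of the rankings for which the gap is bounded. We also do not know the best constant in Theorem 4.1.
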